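# Stochastic Integrability of Demand via Dynamic Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

We settle the smooth, local form of an open problem in consumer theory: which cross-sectional distributions of demand for three or more goods come from a population of utility maximisers? With two goods, the answer is that every quantile of demand must satisfy the Slutsky inequality. With more goods, the known differential conditions are only necessary, and the empirical content of Slutsky symmetry has been unclear. We replace scalar monotone maps by gradients of convex functions, and treat a change of budget as a transport flow. This gives one observable inequality for each convex function. We prove that the strict form of these inequalities is necessary and sufficient for exact local rationalisation with uniformly negative definite Slutsky matrices, for any number of goods. We also prove that individual Slutsky symmetry has no local testable implication. Two examples show that the known quantile conditions are insufficient, and that no local criterion can decide the global problem.

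## 1 Introduction

A central result of consumer theory says that a smooth demand function comes from utility maximisation when its Slutsky matrix is symmetric and negative semidefinite (Hurwicz and Uzawa, 1971). Surveys rarely reveal an individual's demand function. They reveal the *distribution* of purchases at each budget, and each consumer is seen at one budget only. What that consumer would have bought elsewhere is a counterfactual.

Why does a *sufficient* condition matter? Welfare analysis presumes that some population of utility maximisers produced the data. A necessary condition can refute this presumption, but passing it does not show that such a population exists.

For two goods the problem is solved. Quantiles of demand inherit the Slutsky inequality (Dette et al., 2016), and each quantile can then serve as a rational consumer (Hausman and Newey, 2016). This argument needs the order of the real line. It also avoids symmetry, which is automatic for a $1\times1$ matrix.

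De Sousa Ribeiro et al. (2025) meet a similar obstacle in counterfactual identification. They generalise monotone mechanisms by gradients of convex functions, which need no coordinate order, and build them from the velocity fields of dynamic optimal transport. We apply their view of a mechanism as a transport flow to demand. Here, gradients of convex test functions supply the missing restrictions, and transport velocities supply a first candidate for individual behaviour. We then correct that candidate, without changing the observed distributions, until every consumer is rational.

The result is a local integrability theorem for distributions of demand (Theorem 4.4). The rationalisation is exact on an open set of budgets, and the theorem has no global version (Section 6.2).

## 2 Related Work

Stochastic revealed preference characterises rationalisability by inequalities over finite collections of budgets (McFadden and Richter, 1990; McFadden, 2005), and Kitamura and Stoye (2018) turn these into a test. Those conditions range over all rational patterns of choice. We seek their differential counterpart, which can be checked at one budget. For *mean* demand, Chiappori and Ekeland (1999) prove local disaggregation theorems in the analytic category.

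Lewbel (2001) and Hoderlein (2011) study how Slutsky conditions survive unobserved heterogeneity. Dette et al. (2016) derive necessary conditions on quantiles of linear combinations of goods. Maes and Malhotra (2024) derive necessary conditions on moments, with a characterisation for two goods. To our knowledge, no differential characterisation was available for more goods.

On symmetry, the closest result is due to Kono (2025), who uses transport flows to construct an observationally equivalent population whose *average* Slutsky matrix is symmetric. Theorem 4.7 makes *every consumer's* matrix symmetric on a neighbourhood of any given budget. Gunsilius and Sithole (2025) propose conditional quantile restrictions for testing symmetry. Our theorem implies that, within our class of distributions, a restriction that is local in the budget and valid for all symmetric populations is never violated.

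The proofs borrow the duality between convex functions and positive semidefinite matrix measures (Lions, 1998). They also borrow the algebraic inversion of underdetermined linearised equations and the use of frequency decomposition to offset lost derivatives (Nash, 1956; Gromov, 1986).

## 3 Preliminaries

### 3.1 Demand as a Causal Mechanism

There are $d+1$ goods, $d\ge1$, and the last has price one. A budget $b=(p,y)$ consists of positive prices $p\in\mathbb R^d$ and an income $y$. A demand function $q(b)\in\mathbb R^d$ lists the first $d$ purchases, and the remainder $y-p\cdot q$ buys the last good. Its **income effect** and **Slutsky matrix** are

$$m=\partial_yq,\qquad S_{ij}=\partial_{p_j}q_i+q_j\,\partial_yq_i .$$

We call $q$ *rational* if it gives the unique maximiser of a continuous, strictly increasing, quasi-concave utility function. For a rational $C^1$ demand, $S$ is symmetric and $S\preceq0$ (Hurwicz and Uzawa, 1971).

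**Definition 3.1 (Population).** A population on an open set of budgets is a measurable family $q(\cdot,U)$ of $C^1$ demand functions with uniformly bounded first derivatives. The type $U$ has an arbitrary law that does not depend on $b$. The population *generates* $(\mu_b)$ if $q(b,U)\sim\mu_b$ for every $b$ in the set.

**Definition 3.2 (Regular System).** A family of probability measures $(\mu_b)$, indexed by an open set of budgets, is regular if

$$\mu_b(\mathrm dx)=f(b,x)\mathbf 1_{K_b}(x)\,\mathrm dx,\qquad K_b=\{x:H(b,x)\le0\},$$

where $f>0$ and $H$ are smooth, $\nabla_xH\ne0$ on $\{H=0\}$, and $K_b$ is a compact, strictly convex subset of the interior of $\{x\ge0:p\cdot x\le y\}$.

Smooth means $C^\infty$, up to the boundary where there is one. Fix a budget $b_0$. We write $K=K_{b_0}$ and $\rho=f(b_0,\cdot)$, and $\nu$ for the outer unit normal of $K$. The operators $\partial_i$, $\operatorname{div}$ and $\Delta$ act on $x$. For matrices, $M:N=\sum_{i,j}M_{ij}N_{ij}$ and $\operatorname{sym}M=(M+M^\top)/2$.

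### 3.2 Optimal Transport: Maps & Velocities

**Static Formulation.** Optimal transport (OT) maps for the quadratic cost are gradients $\nabla\varphi$ of convex functions (Brenier, 1991). They play the role of increasing functions in the theory of vector quantiles and ranks (Carlier et al., 2016).

**Dynamic Formulation.** For a budget coordinate $\alpha$, a smooth field $v_\alpha$ on $K$ is a *velocity* of the system at $b_0$ if

$$\partial_\alpha\int\varphi\,\mathrm d\mu_b\Big|_{b_0}=\int_K\rho\,v_\alpha\cdot\nabla\varphi\qquad\text{for all }\varphi\in C^\infty(\mathbb R^d).\tag{1}$$

Differentiating the integral over the moving domain shows that (1) is equivalent to

$$\partial_\alpha f+\operatorname{div}(\rho v_\alpha)=0\ \text{ in }K,\qquad \partial_\alpha H+v_\alpha\cdot\nabla_xH=0\ \text{ on }\partial K.\tag{2}$$

The velocity of least kinetic energy is a gradient (Benamou and Brenier, 2000). For gradients, (2) is a Neumann problem whose solvability condition is conservation of mass. This OT velocity therefore exists and is smooth on $K$.

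**Definition 3.3 (Compatible Pair).** Smooth fields $(S,m)$ on $K$ are compatible if $v_y=m$ and $v_{p_j}=S_{\cdot j}-x_jm$ satisfy (1). The OT velocities define one such pair, denoted $(S^{\rm OT},m^{\rm OT})$.

## 4 Stochastic Integrability: Theoretical Analysis

This section states the results. Section 5 describes the construction, and Appendix B contains the proofs.

### 4.1 Problem Statement

Given a regular system, we ask whether a population of rational consumers generates it on a neighbourhood of $b_0$. When $d=1$ there is only one compatible pair, and the test is the sign of $S^{\rm OT}$ (Appendix A). When $d>1$ there are many compatible pairs, and $S^{\rm OT}$ need not be symmetric. We therefore look for the information that all compatible pairs share.

### 4.2 Brenier Maps as Tests of Rationality

**Definition 4.1 (Slutsky Functional).** For $\varphi\in C^\infty(\mathbb R^d)$, let

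$$\Lambda_b(\varphi)=\sum_{j=1}^d\partial_{p_j}\int\partial_j\varphi\,\mathrm d\mu_b+\partial_y\int\big(x\cdot\nabla\varphi-\varphi\big)\,\mathrm d\mu_b .$$

**Proposition 4.2 (Convex Slutsky Inequality).** *Every population that generates a regular system, and every compatible pair, satisfy respectively*

$$\Lambda_b(\varphi)=\mathbb E\big[S(b,U):\nabla^2\varphi(q(b,U))\big],\qquad \Lambda_{b_0}(\varphi)=\int_K\rho\,S:\nabla^2\varphi .\tag{3}$$

*In particular, if the population is rational, then $\Lambda_b(\varphi)\le0$ whenever $\varphi$ is convex on $K_b$.*

*Remark 4.3.* The functional depends only on observed distributions. Its first term is the own-price response of demand after the Brenier map $\nabla\varphi$ has been applied. The second term compensates for income, and its integrand is the convex conjugate of $\varphi$ evaluated at $\nabla\varphi(x)$. The conditions of Dette et al. (2016) are the special case of *ridge* functions $\varphi(x)=\psi(w\cdot x)$.

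Our main result is the converse.

**Theorem 4.4 (Local Stochastic Integrability).** *For a regular system with any $d\ge1$, the following are equivalent.*

1. *There is $c>0$ such that every smooth $\varphi$ that is convex on $K$ satisfies*
$$\Lambda_{b_0}(\varphi)\le-c\int\Delta\varphi\,\mathrm d\mu_{b_0}.\tag{4}$$
2. *On a neighbourhood of $b_0$, the system is generated by a population of rational consumers with smooth demands and $S\preceq-c'I$, for some $c'>0$.*
3. *On a neighbourhood of $b_0$, the system is generated by a population, not necessarily rational, with $\operatorname{sym}S\preceq-c''I$ for some $c''>0$.*

*Remark 4.5.* Condition 1 involves only first derivatives at one budget. Once it holds, higher derivatives of the observed distributions are unrestricted.

The weak inequality also has an exact interpretation.

**Corollary 4.6 (Weak Inequality).** *For $X\sim\mu_b$, let $\mu_b^\varepsilon$ be the law of $X-\varepsilon(p-p_0)$. Then $\Lambda_{b_0}(\varphi)\le0$ for all smooth $\varphi$ convex on $K$ if and only if, for every $\varepsilon>0$, a rational population generates $(\mu^\varepsilon_b)$ near $b_0$.*

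### 4.3 The Empirical Content of Symmetry

The equivalence of conditions 2 and 3 says that symmetry adds no local restriction to negative definiteness. It also imposes none by itself.

**Theorem 4.7 (Local Untestability of Symmetry).** *Near any budget, every regular system is generated by a population of smooth demand functions, each of which has a symmetric Slutsky matrix throughout that neighbourhood.*

## 5 Rational Populations via Transport Velocities

We translate budget coordinates so that $b_0=0$, which leaves the formulas for $S$ and $m$ unchanged. Let $\mathcal K=\{(b,x):x\in K_b\}$.

**Correcting the Velocities.** The first step alters the OT pair in ways that the data cannot detect.

**Lemma 5.1 (Symmetric Velocities).** *There is a compatible pair with $S$ symmetric. Under (4), it can be chosen with $S\prec0$ on $K$.*

**From Velocities to Consumers.** We describe consumers by expenditure functions, so that symmetry holds automatically.

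**Definition 5.2 (Sheet).** A sheet is a smooth function $e(p,t,u)$, defined for $u\in K$ and $(p,t)$ in a small closed box $\mathcal N$ around $0$, such that

$$e=t+p\cdot u+O(|(p,t)|^2),\qquad H(p,e,\nabla_pe)=0\ \text{ for }u\in\partial K.\tag{5}$$

Here $t$ is a utility level. The demand of consumer $u$ is defined by $q(p,e(p,t,u),u)=\nabla_pe(p,t,u)$, so that

$$S=\nabla_p^2e,\qquad m=\nabla_p\partial_te/\partial_te .$$

For $b$ in a small closed ball $O$, the map $q(b,\cdot)$ is $C^1$-close to the identity on the convex set $K$, and so is an embedding. Its image is compact, has interior points, and has its boundary in $\partial K_b$. The image therefore equals $K_b$. Drawing $u\sim\rho$ gives a smooth positive density $f_e(b,\cdot)$ on $K_b$, with

$$f_e\circ\Phi_e=\frac{\rho\,\partial_te}{\det D\Phi_e},\qquad \Phi_e(p,t,u)=(p,e,\nabla_pe).\tag{6}$$

Through $\Phi_e$, we regard $S$ and $m$ as functions on $\mathcal K$ near $b=0$. All of this remains true, on a fixed ball $O$, for $e+\theta$ whenever $\theta$ is smooth, $C^2$-small, and zero for $u\in\partial K$. We call such a $\theta$ a *perturbation*.

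Let $\mathsf E$ be the space of pairs consisting of a symmetric $d\times d$ matrix and a vector in $\mathbb R^d$, and let $\ell=\dim\mathsf E$.

**Lemma 5.3 (Matching to Infinite Order).** *Let $(S,m)$ be compatible with $S$ symmetric. There are sheets $e^a$, $-\ell\le a\le\ell$, with Slutsky matrices $S^a$ and income effects $m^a$, such that:*

1. *The average $\bar f$ of their densities agrees with $f$ to infinite order on $\{0\}\times K$.*
2. *For small $b$, $(S^a-S^0,m^a-m^0)=HF^a$, where $F^1,\dots,F^\ell$ are smooth and form a basis of $\mathsf E$ at each point.*
3. *If $S\prec0$ on $K$, then every $S^a\prec0$ for small $b$.*

**Removing the Remainder.** The linearised problem loses derivatives. However, populations can be mixed, so each frequency of the remainder can be assigned to its own group of consumers.

**Lemma 5.4 (Exact Matching by Mixtures).** *For these sheets, with $\mathcal N$ and $O$ small enough, there is an integer $n$ with the following property. For every $\varepsilon_0>0$ there is $\varepsilon_1>0$ such that, if $g\in C^n(\mathcal K|_O)$ satisfies $\|g\|_{C^n}\le\varepsilon_1$ and $\int_{K_b}g\,\mathrm dx=0$ for all $b\in O$, then $\bar f+g$ is a countable convex combination of densities $f_{e^a+\theta}$ with perturbations $\|\theta\|_{C^2}\le\varepsilon_0$.*

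## 6 Constructed Scenarios

Both scenarios have three goods ($d=2$), with $U$ uniform on the unit disc. The bundle $\bar x$ and incomes are large enough that all demands are interior.

### 6.1 Quantile Restrictions Are Insufficient

Let $\gamma:[0,1]\to[-2,1]$ be smooth, with $\gamma(\tfrac12)=-2$ and $\gamma(r)=1$ for $|r-\tfrac12|\ge\varepsilon$. Set

$$q(b,U)=\bar x+U-\gamma(|U|)(p-p_0).$$

Near $b_0$ this generates a regular system, and $S=-\gamma(|U|)I$.

At each such budget, the consumers with $\gamma\ne1$ lie in an annulus of width $2\varepsilon$ inside a unit disc, and the density is within a factor two of uniform. A chord that meets the annulus has length at least one, of which $O(\sqrt\varepsilon)$ lies in the annulus. For small $\varepsilon$ it follows that $\mathbb E[\gamma\mid w\cdot q]\ge\tfrac12$ for every $w\ne0$. By (3), all ridge inequalities hold strictly at every budget near $b_0$.

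Now let $\varphi$ run through mollifications of the convex function $(|x-\bar x|-\tfrac12)_+$. Then

$$\Lambda_{b_0}(\varphi)\longrightarrow-\gamma(\tfrac12)-2\int_{1/2}^1\gamma(r)\,\mathrm dr\ \ge\ 1 .$$

By Proposition 4.2, no rational population generates this system near $b_0$, although it passes every quantile restriction of Dette et al. (2016).

### 6.2 Locality Cannot Be Removed

Let $\mathsf R$ be rotation by a right angle, and set

$$q(b,U)=\bar x+rU-(I+2\mathsf R)(p-p_0)$$

for a small $r>0$, prices $|p-p_0|<2r$, and a long interval of incomes around $y_0$. Since $\operatorname{sym}S=-I$, Theorem 4.4 rationalises this system near every budget.

Suppose that one population with symmetric Slutsky matrices generated it on the whole set. By continuity, almost every consumer's demand $\tilde q$ lies in $K_b$ for all $b$. Symmetry is the Frobenius condition for the equation $\nabla e=\tilde q(p,e)$. Since $\tilde q$ is bounded and the income interval is long, there is a solution with $e(p_0)=y_0$ on the whole disc of prices. Integrating around $|p-p_0|=r$ gives the contradiction

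$$0=\oint\nabla e\cdot\mathrm dp\le-4\pi r^2+2\pi r^2<0 .$$

Thus symmetry has global testable implications, and no criterion that is local in the budget characterises global rationalisability.

## 7 Conclusion

Replacing scalar monotonicity by gradients of convex functions extends the two-good quantile characterisation, locally, to any number of goods. For regular systems, the convex Slutsky inequality is necessary, and its strict form yields an exact population of utility maximisers. Symmetry can be refuted only by comparing budgets a finite distance apart. The theorem does not decide the borderline case in which only the weak inequality holds, although Corollary 4.6 rationalises arbitrarily small tilts of such systems.

# Appendices

## A Motivating Example: Scalar Quantiles

Let $Q(b,\tau)$ be the $\tau$-quantile of $w\cdot X$ under $\mu_b$, and let $\varphi(x)=\psi(w\cdot x)$. Writing the expectations in Definition 4.1 as integrals over $\tau$ gives

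$$\Lambda_b(\varphi)=\int_0^1\psi''(Q)\,\big(w\cdot\nabla_pQ+Q\,\partial_yQ\big)\,\mathrm d\tau .$$

Since $\psi''\ge0$ is arbitrary, the ridge inequalities say exactly that $w\cdot\nabla_pQ+Q\,\partial_yQ\le0$. When $d=1$ every function is a ridge function, and $Q(\cdot,\tau)$ with $w=1$ is itself a demand function. When $d>1$ there are convex functions that are not limits of sums of convex ridge functions. Section 6.1 uses one of them.

## B Proofs: Stochastic Integrability

Fix a smooth defining function $h$ of $K$ with $\nabla h=\nu$ on $\partial K$. Let $C_K^\infty$ be the space of smooth functions on $\mathbb R^d$ supported in $K$. Besides Borel's lemma, Whitney's extension theorem and the method of characteristics, we use two standard results.

**Divergence Equation (Bogovskiĭ, 1979).** Fix $\eta\in C_c^\infty(\operatorname{int}K)$ with integral one. There is a linear map $\mathsf B:C_K^\infty\to(C_K^\infty)^d$ such that $\operatorname{div}\mathsf BG=G-\eta\int G$ and $\|\mathsf BG\|_{C^n}\le C_n\|G\|_{C^n}$ for all $n$. The support of $\mathsf BG$ lies in the convex hull of the supports of $G$ and $\eta$.

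**Krein's Extension Theorem.** Suppose that a subspace of a normed space contains an interior point of a convex cone. A linear functional on the subspace that is nonnegative on its intersection with the cone extends to a continuous linear functional that is nonnegative on the whole cone.

### B.1 Proof of Proposition 4.2

For a $C^1$ demand function, the chain rule gives

$$\sum_j\partial_{p_j}[\partial_j\varphi(q)]+\partial_y[q\cdot\nabla\varphi(q)-\varphi(q)]=\sum_{i,j}\partial_i\partial_j\varphi(q)\,\big(\partial_{p_j}q_i+q_j\partial_yq_i\big).$$

Taking expectations, with dominated convergence, proves the first identity. The second follows by applying (1) to $\partial_j\varphi$ and to $x\cdot\nabla\varphi-\varphi$. The inequality holds because $S\preceq0$ and $\nabla^2\varphi\succeq0$. ∎

### B.2 Proof of Lemma 5.1

*Step 1: undetectable changes.* Call a smooth matrix field $R$ on $K$ *null* if $\nu^\top R=0$ on $\partial K$ and $\int_KR:\nabla^2\varphi=0$ for all smooth $\varphi$. Put $r_j=\sum_i\partial_iR_{ij}$. Integration by parts gives $\int_Kr\cdot\nabla\varphi=0$ for all $\varphi$, and then

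$$\int_K(R_{\cdot j}-x_jr)\cdot\nabla\varphi=-\int_Kr\cdot\nabla(x_j\varphi)=0 .$$

Hence adding $(R/\rho,r/\rho)$ to a compatible pair preserves compatibility.

*Step 2: the boundary.* On $\partial K$, let $s=(S^{\rm OT})^\top\nu$ and, for a constant $L$,

$$M=\nu s^\top+s\nu^\top-(s\cdot\nu)\nu\nu^\top-L(I-\nu\nu^\top).$$

This matrix is symmetric, and $\nu^\top M=\nu^\top S^{\rm OT}$. Extend $\rho(M-S^{\rm OT})$ to a smooth field $Z$ on $K$, and set

$$R_{ij}=\sum_k\partial_k\big[h\,(Z_{ij}\partial_kh-Z_{kj}\partial_ih)\big].$$

On $\partial K$ we have $\nu^\top Z=0$, so $R=Z$ there. The bracket vanishes on $\partial K$ and is antisymmetric in $(i,k)$, so $R$ is null. The antisymmetric part of $\rho S^{\rm OT}+R$ vanishes on $\partial K$, so it is null too. Therefore

$$S'=\operatorname{sym}(S^{\rm OT}+R/\rho)$$

belongs to a compatible pair and equals $M$ on $\partial K$. This proves the first claim.

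Now assume (4), and fix $x_*\in\partial K$ with normal $\nu_*$. Apply (3) and (4) to $\varphi(x)=\psi(\nu_*\cdot x)$, where $\psi''\ge0$ is a narrow bump centred at $\nu_*\cdot x_*$. By strict convexity, the part of $K$ on which $\psi''>0$ shrinks to $x_*$. Dividing by $\int\Delta\varphi\,\mathrm d\mu_{b_0}$ and passing to the limit gives $s\cdot\nu\le-c$ at $x_*$. For $L$ large, $M$ is thus negative definite on $\partial K$, and $S'$ is uniformly negative definite in a collar of $\partial K$.

*Step 3: the interior.* By (3), the map

$$\nabla^2\varphi\longmapsto-\Lambda_{b_0}(\varphi)-c\int_K\rho\,\Delta\varphi$$

is a well-defined linear functional on the Hessians, viewed as a subspace of the continuous symmetric matrix fields on $K$. It is nonnegative on positive semidefinite Hessians, and the subspace contains $I$. By the theorems of Krein and Riesz, it is represented by a positive semidefinite matrix measure $\sigma$ on $K$. Consequently the matrix measure

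$$N=-\sigma-(cI+S')\rho\,\mathbf 1_K\,\mathrm dx$$

annihilates all Hessians.

Push $N$ forward by the homothety of ratio $1-\varepsilon$ about an interior point of $K$, multiply by $(1-\varepsilon)^d$, and mollify at scale $\varepsilon^2$. For small $\varepsilon$, the resulting field $N_\varepsilon$ is smooth, symmetric, supported in $\operatorname{int}K$, and null. Let $\beta_\varepsilon\in[0,1]$ be the result of the same operations on $\mathbf 1_K\,\mathrm dx$. Positivity of $\sigma$ and uniform continuity give, uniformly on $K$,

$$S'+N_\varepsilon/\rho\ \preceq\ (1-\beta_\varepsilon)S'-\beta_\varepsilon cI+o(1)I .$$

We have $\beta_\varepsilon=1$ outside a collar of width $O(\varepsilon)$, and $S'$ is uniformly negative definite inside it. Hence $S=S'+N_\varepsilon/\rho$ is negative definite for small $\varepsilon$. ∎

### B.3 An Equation for Taylor Coefficients

Let $\mathcal P_k$ be the space of homogeneous polynomials of degree $k$ in $(p,y)$. Define

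$$D_i=\partial_{p_i}+x_i\partial_y,\qquad A=\sum_i\partial_iD_i .$$

**Lemma B.1 (No Higher-Order Obstruction).** *Let $k\ge1$, and let $g:K\to\mathcal P_k$ be smooth with $\int_Kg\,\mathrm dx=0$. There is a smooth $\chi:K\to\mathcal P_{k+1}$ that vanishes on $\partial K$ and satisfies $A\chi=g$.*

*Proof.* For $j\ge0$ and smooth $\zeta:K\to\mathcal P_{k+1}$,

$$A(h^{j+1}\zeta)=(j+1)h^j\sum_i(\partial_ih)D_i\zeta+h^{j+1}A\zeta .$$

For $x$ near $\partial K$, the operator $\sum_i(\partial_ih)D_i$ is a derivative in a nonzero direction of budget space. It maps $\mathcal P_{k+1}$ onto $\mathcal P_k$, with a right inverse that is smooth in $x$. Induction on $j$ and Borel's lemma give a $\chi$, zero on $\partial K$, for which $g-A\chi$ vanishes to infinite order on $\partial K$. The divergence theorem gives $\int_KA\chi=0$. We may therefore assume that $g$ has coefficients in $C_K^\infty$.

Write $\equiv$ for equality modulo $A\chi$, where $\chi$ has coefficients in $C_K^\infty$. In the coordinates $(p,z,x)$ with $z=y-p\cdot x$,

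$$A=\Box-\partial_z\,p\cdot\nabla_p,\qquad \Box=\sum_i\partial_{x_i}\partial_{p_i}.$$

Let $0\le j<k$, and let $\zeta(p,x)$ be homogeneous of degree $k-j$ in $p$, with coefficients in $C_K^\infty$. Computing $A(z^{j+1}\zeta)$ gives

$$z^j\zeta\equiv\frac{z^{j+1}\,\Box\zeta}{(j+1)(k-j)} .\tag{7}$$

Hence $g\equiv z^kG(x)$ for some $G\in C_K^\infty$. Equivalence preserves integrals over $x$ at fixed $(p,y)$, so $\int(y-p\cdot x)^kG\,\mathrm dx=0$ for all $(p,y)$. Thus all moments of $G$ of degree at most $k$ vanish.

Repeated use of $\mathsf B$ gives

$$G=\sum_{|\alpha|\le k}c_\alpha\partial^\alpha\eta+\sum_{|\alpha|=k+1}\partial^\alpha G_\alpha,\qquad G_\alpha\in C_K^\infty .$$

Testing against monomials of increasing degree shows that every $c_\alpha=0$. So $G=\Box^{k+1}\zeta$ with $\zeta=\sum_\alpha p^\alpha G_\alpha/(k+1)!$. Applying (7) $k$ times,

$$0\equiv A\zeta=\Box\zeta\equiv z^kG/(k!)^2 .$$

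Therefore $g\equiv0$. ∎

### B.4 Proof of Lemma 5.3

*Step 1: one sheet.* Start from

$$\tilde e=t+p\cdot u+\tfrac12p^\top S(u)p+t\,p\cdot m(u).$$

Its demand is $u+S(u)p+(y-p\cdot u)m(u)+O(|b|^2)$. The boundary condition in (2) gives $H(p,\tilde e,\nabla_p\tilde e)=O(|(p,t)|^2)$ for $u\in\partial K$.

For each such $u$ and small $t$, solve

$$H(p,e,\nabla_pe)=0,\qquad e=\tilde e\ \text{ on }\{p\cdot\nu(u)=0\},$$

taking the solution with $\nabla_pe$ near $u$. This Cauchy problem is noncharacteristic because $\nabla_xH(0,u)$ is a nonzero multiple of $\nu(u)$. By compactness of $\partial K$, the solution is smooth in $(p,t,u)$ on a common neighbourhood of $(p,t)=0$.

The difference $e-\tilde e$ solves a noncharacteristic linear transport equation with zero Cauchy data and source $O(|(p,t)|^2)$. It is therefore $O(|(p,t)|^3)$. Extend it to $u\in K$ using a collar projection and a cutoff, and add it to $\tilde e$. This gives a sheet $e^0$.

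*Step 2: heterogeneity.* Choose a basis $(\Sigma^a,w^a)$, $1\le a\le\ell$, of $\mathsf E$, and put

$$e^{\pm a}=e^0\pm\varepsilon H(0,u)\big(\tfrac12p^\top\Sigma^ap+t\,p\cdot w^a\big).$$

At $b=0$ every sheet has density $\rho$, and the first budget derivatives of its density are linear in its pair $(S^a,m^a)$. These pairs average to $(S,m)$. By (2), $f-\bar f=O(|b|^2)$. Property 3 holds for small $\varepsilon$.

*Step 3: higher orders.* Suppose that $f-\bar f=g+O(|b|^{k+1})$, with $g:K\to\mathcal P_k$ and $k\ge2$. Both densities have mass one, so $\int_Kg=0$. Take $\chi$ from Lemma B.1 and add

$$-\chi(p,\,t+p\cdot u,\,u)/\rho(u)$$

to every sheet. This term is homogeneous of degree $k+1\ge3$ in $(p,t)$ and vanishes for $u\in\partial K$. It changes each $q_i$ by $-D_i\chi/\rho+O(|b|^{k+1})$, and hence each density by $A\chi+O(|b|^{k+1})$. The error becomes $O(|b|^{k+1})$.

The Taylor polynomial of $f_e$ of degree $k$ depends only on that of $e$ of degree $k+1$. Borel summation of the corrections, with cutoffs in $(p,t)$, therefore proves property 1. It changes neither the consumers $u\in\partial K$ nor the pairs $(S^a,m^a)$ at $b=0$.

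Finally, all sheets coincide for $u\in\partial K$. Thus $(S^a-S^0,m^a-m^0)$ vanishes on $\{H=0\}$, and equals $HF^a$ with $F^a$ smooth. At $b=0$ we have $F^a=\varepsilon(\Sigma^a,w^a)$, which proves property 2. ∎

### B.5 Proof of Lemma 5.4

Choose $\mathcal N$ so small that property 2 holds over a ball containing all budgets reached by the sheets, and then choose $O$.

*Step 1: linearisation.* Let $e$ be a sheet with Slutsky matrix $S$ and income effect $m$. Let $\chi$ be smooth on $\mathcal K$ and zero on $\{H=0\}$, and put $\theta=(\chi/f_e)\circ\Phi_e$. Along $e+\tau\theta$, the derivative of demand at $\tau=0$, with $(b,u)$ fixed, is $\dot q=\nabla_p\theta-\theta m$. The derivative of the density is $-\operatorname{div}(f_e\dot q)$.

Under $\Phi_e$, the derivative $\partial_{p_i}$ becomes $D_i+\sum_jS_{ij}\partial_j$. The continuity equations of the sheet in $p_i$ and $y$ combine to give

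$$D_if_e+\sum_j\partial_j(f_eS_{ij})=f_em_i .$$

It follows that $f_e\dot q_i=D_i\chi+\sum_j\partial_j(S_{ij}\chi)-2m_i\chi$. The derivative of the density is therefore

$$-A\chi-\sum_{i,j}\partial_i\partial_j(S_{ij}\chi)+2\operatorname{div}(m\chi).\tag{8}$$

Only the first term contains budget derivatives, and it is the same operator for every sheet.

*Step 2: a right inverse.* Let $\kappa$ be a smooth function and $J$ a smooth vector field. Expand $(-\kappa I,J/2)=\sum_{a=1}^\ell\omega^aF^a$. Set $\chi^a=H\omega^a$ for $a>0$, $\chi^a=0$ for $a<0$, and $\chi^0=-\sum_{a>0}\chi^a$. Then

$$\sum_a\chi^a=0,\qquad\sum_a\chi^aS^a=-H^2\kappa I,\qquad2\sum_a\chi^am^a=H^2J .$$

So the sum of (8) over the sheets is $\Delta(H^2\kappa)+\operatorname{div}(H^2J)$.

Every smooth $g$ with zero integral on each $K_b$ has this form. To see this, take

$$\kappa=\frac{g}{2(|\nabla_xH|^2+H^2)} .$$

Then $g_1=g-\Delta(H^2\kappa)$ vanishes on $\{H=0\}$ and has zero integrals. It remains to solve $\operatorname{div}W=g_1$ with $W$ vanishing to second order on the boundary. By the change of variables given by the demand of $e^0$ (the Piola transform), it suffices to do this on the fixed body $K$.

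Place the origin in $\operatorname{int}K$, and let $|\cdot|_K$ be the gauge of $K$. Near $\partial K$ define

$$W_1(u)=-u\int_1^{1/|u|_K}g_1(su)\,s^{d-1}\,\mathrm ds,$$

and extend it inwards with a fixed cutoff. This field vanishes to second order on $\partial K$, and has divergence $g_1$ in a collar. Thus $W=W_1+\mathsf B(g_1-\operatorname{div}W_1)$ is a solution. Back on $\mathcal K$, take $J=W/H^2$.

Each of these operations is linear and loses a bounded number of derivatives. After multiplying by $2\ell+1$, we obtain linear maps $g\mapsto\theta^a[g]$, with values vanishing for $u\in\partial K$, along which the derivative of $\bar f$ is $g$. For some fixed integer $n_0$,

$$\|\theta^a[g]\|_{C^n}\le C_n\|g\|_{C^{n+n_0}}\qquad\text{for all }n.\tag{9}$$

*Step 3: one frequency.* Enclose the relevant part of $\mathcal K$ in a large cube in $\mathbb R^{2d+1}$. Let $(\phi_\xi)$ be its real Fourier basis, and let $\lambda=\lambda_\xi$ be one plus the length of the frequency. Put

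$$g_\xi=\phi_\xi-\bar f\int_{K_b}\phi_\xi\,\mathrm dx .$$

These functions have zero integrals, and $\|g_\xi\|_{C^n}\le C_n\lambda^n$. Let $f_{\xi,\delta}$ be the average density of the perturbed sheets $e^a+\delta\,\theta^a[g_\xi]$. We claim that, whenever $\beta=|\delta|\lambda^{n_0+4}$ is below a fixed small constant,

$$\|f_{\xi,\delta}-\bar f-\delta g_\xi\|_{C^n(\mathcal K|_O)}\le C_n\beta^2\lambda^n .\tag{10}$$

Write $\theta=\delta\,\theta^a[g_\xi]$, $e_\tau=e^a+\tau\theta$ and $\Phi_\tau=\Phi_{e_\tau}$, for $0\le\tau\le1$. Under $\Phi_\tau$, the gradient in $(b,x)$ becomes $(D\Phi_\tau)^{-\top}\nabla$. The $\tau$-derivative at fixed $(b,x)$ becomes

$$\partial_\tau-(0,\theta,\nabla_p\theta)\cdot(D\Phi_\tau)^{-\top}\nabla .$$

By (6), $(\partial_\tau^2f_{e_\tau})\circ\Phi_\tau$ is then a quadratic form in the derivatives of $\theta$ of order at most three. Its coefficients are smooth functions of $u$ and of the derivatives of $e_\tau$ of order at most four.

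By (9), for $j\le4$ the derivatives of order $j+n$ of $\theta$ are $O(\beta\lambda^n)$, and those of $e_\tau$ are $O(\lambda^n)$. Also, $\det D\Phi_\tau$ stays away from zero. The product and chain rules give $\|\partial_\tau^2f_{e_\tau}\|_{C^n}\le C_n\beta^2\lambda^n$, and Taylor's formula proves (10).

*Step 4: mixing.* Set

$$s=2n_0+2d+10,\qquad n=s+2d+2,\qquad\delta_\xi=\varepsilon\lambda_\xi^{-s}.$$

Let $g\in C^n(\mathcal K|_O)$ have zero integrals. The domain is diffeomorphic to the convex set $O\times K$, so $g$ has a periodic extension with comparable $C^n$ norm. The Fourier coefficients of this extension satisfy $|\hat g_\xi|\le C\|g\|_{C^n}\lambda_\xi^{-n}$, and $g=\sum_\xi\hat g_\xi g_\xi$ on $\mathcal K|_O$. Since $\sum_\xi\lambda_\xi^{-2d-2}<\infty$, there is a constant $C_*$, independent of $\varepsilon$, such that

$$\sum_\xi|\hat g_\xi|/\delta_\xi\ \le\ \|g\|_*:=C_*\varepsilon^{-1}\|g\|_{C^n}.$$

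For $\delta=\pm\delta_\xi$, the error in (10) has $\|\cdot\|_*$ norm at most $C\varepsilon\lambda^{2(n_0+4-s)+n}=C\varepsilon$. Fix $\varepsilon$ so small that this is at most $\tfrac12$, that (10) applies to every $\xi$, and that all the perturbations have $C^2$ norm at most $\varepsilon_0$.

Take weights $w_\xi=|\hat g_\xi|/\delta_\xi$, and choose each sign to be that of $\hat g_\xi$. Then

$$g=\sum_\xi w_\xi\,(f_{\xi,\pm\delta_\xi}-\bar f)+g',\qquad\sum_\xi w_\xi\le\|g\|_*,\qquad\|g'\|_*\le\tfrac12\|g\|_* .$$

The remainder $g'$ is again $C^n$ with zero integrals, so we can iterate. This gives $g=\sum_iw_i(f_i-\bar f)$, where each $f_i$ is one of the $f_{\xi,\pm\delta_\xi}$, $w_i\ge0$, and $\sum_iw_i\le2\|g\|_*$. If $\|g\|_*\le\tfrac12$, then

$$\bar f+g=\Big(1-\sum_iw_i\Big)\bar f+\sum_iw_if_i$$

is the required convex combination. ∎

### B.6 Proofs of the Main Results

*Proof of Theorem 4.7.* Apply Lemmas 5.1 and 5.3. Let $\vartheta$ be a smooth compactly supported function of $b$ that equals one near $0$. The function

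$$g_r=\vartheta(b/r)\,(f-\bar f)$$

has zero integral on each $K_b$. Since $f-\bar f$ vanishes to infinite order at $b=0$, we have $\|g_r\|_{C^n}\to0$ as $r\to0$.

For small $r$, Lemma 5.4 writes $\bar f+g_r$ as a countable mixture of densities of perturbed sheets. Let $U$ consist of the mixture index and an independent $u\sim\rho$. This population generates $\bar f+g_r$, which equals $f$ near $b=0$. Its demands are smooth, their first derivatives are uniformly bounded, and every Slutsky matrix is a Hessian $\nabla_p^2e$. ∎

*Proof of Theorem 4.4.* Condition 2 implies condition 3 trivially, and condition 3 implies condition 1 by (3).

Assume condition 1, and repeat the preceding construction with $S\prec0$ from Lemma 5.1. If $\mathcal N$ and $\varepsilon_0$ are small, every consumer's expenditure function satisfies $\partial_te>0$ and $\nabla_p^2e\preceq-c'I$ on $\mathcal N$, with a common $c'>0$. It remains to exhibit a utility function.

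Return to the original budget coordinates, and write $\mathcal N=P\times[t_-,t_+]$, where $P$ is a box of positive prices. Extend $e$ continuously to all real $t$, with slope one in $t$ outside $[t_-,t_+]$. For a bundle $(x,x_{d+1})$, define

$$V(x,x_{d+1})=\max\{t:\ p'\cdot x+x_{d+1}\ge e(p',t)\ \text{ for all }p'\in P\}.$$

This function is continuous, strictly increasing and quasi-concave.

Consider a budget $(p,e(p,t))$ with $p\in\operatorname{int}P$. Every affordable bundle has $V\le t$. Equality holds exactly when the affine function $p'\mapsto p'\cdot x+x_{d+1}$ lies above $e(\cdot,t)$ on $P$ and touches it at $p$. By concavity and smoothness, this happens exactly when $x=\nabla_pe(p,t)$ and the budget is exhausted. So the consumer's demand is the unique maximiser of $V$, and condition 2 holds. ∎

*Proof of Corollary 4.6.* The tilted system is regular near $b_0$, and its functional at $b_0$ is $\Lambda_{b_0}(\varphi)-\varepsilon\int\Delta\varphi\,\mathrm d\mu_{b_0}$. If the weak inequality holds, Theorem 4.4 applies with $c=\varepsilon$. Conversely, apply Proposition 4.2 to each tilted system and let $\varepsilon\to0$. ∎

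### B.7 Assumptions: Scope & Limits

Independence of types and budgets is the exogeneity assumption of the two-good theory. Compact convex supports with positive densities are standard in OT regularity, but they exclude corner solutions and discrete choice. Strict convexity is used only to obtain the boundary sign in Lemma 5.1. The identity for populations in Proposition 4.2 needs neither a density nor a convex support. Heterogeneity is unrestricted in the necessity statements, while the populations we construct use $d$ continuous coordinates and one countable index.
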